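# The Price of Sending Each Version Once and of Serving the Oldest Receiver in Connected Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hasan and Arafa showed that two simple rules are optimal for a transmitter that samples a source and updates two symmetric gossiping receivers under the Version Age of Information (VAoI) metric. The first is to serve the older receiver. The second, valid when gossip is at least as reliable as direct transmission, is never to send a version that a receiver already holds. We bound what these rules cost when $n$ receivers gossip over a connected graph. We assume untruncated VAoI, a common success probability $p$ on the direct links, and reciprocal gossip links with success probability at least $p$. Let $\alpha$ be the source change probability and let $\theta=p/\alpha$. For all $n$, $p$ and $\alpha$, we prove that the worst-case ratio of the best send-once cost to the optimal cost is

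$$\Theta\!\Big(n^{2/11}+\theta\ln\big(1+n^{2/3}/\theta\big)\Big).$$

For serving the oldest receiver, the ratio is always $O(n^{1/3})$, and its worst case is $\Omega(n^{1/3}/\sqrt{\ln n})$ when $p=\alpha=1$. The lower bounds hold on trees with identical links, against all causal policies that obey the rule in question.

## I. Introduction

A status-update system is useful only if its receivers stay current. Age of Information (AoI) measures this by elapsed time [2], and VAoI measures it by the number of source versions a receiver has missed [3]. When receivers gossip, one direct transmission can eventually refresh many of them. The transmitter must then decide how much of the dissemination to do itself.

Hasan and Arafa [1], building on [4], pose this question as a Markov Decision Process (MDP) with costly sampling, costly transmission and two receivers. Besides a sampling threshold and a threshold in the age difference, they obtain two rules that can be applied without solving the MDP:

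- **Oldest-first.** With symmetric links, transmit only to a receiver of largest VAoI.
- **Send-once.** If, in addition, gossip is at least as reliable as the direct link, do not transmit a version that some receiver already has.

They leave general networks open. Their later work [5] extends oldest-first to a fully connected network in which each receiver pushes to a random peer. Without gossip, serving the oldest receiver is known to be optimal for AoI in symmetric broadcast networks [6]. On general graphs, Li and Duan [7] give approximation algorithms for choosing seeds to minimize AoI, and Maranzatto and Michelen [8] bound the age of uncontrolled gossip through first passage percolation. To our knowledge, the loss caused by either rule on general graphs has not been bounded before.

In this work, we keep the assumption on link reliabilities under which [1] derives both rules, and we allow any connected gossip graph. We determine the worst-case loss of send-once up to absolute constants (Theorems 2 and 3). It is of order $n^{2/11}$ for fast sources, passes through a range of order $\theta\ln n$, and saturates at $n^{2/3}$ for slow sources. We also determine the worst-case loss of oldest-first, taken over all parameters, up to a factor $\sqrt{\ln n}$ (Theorems 1 and 4). Thus neither rule extends to trees, even approximately, and no choice of sampling or idling thresholds can repair it.

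The proofs use three earlier ideas. Lemma 1 is an exponential, discrete-time form of a martingale argument of Aldous [9]. Lemma 3 starts from the packing argument used in graph burning [10], [11]. Replacing an adaptive schedule by a random one with the same frequencies, as we do after Lemma 4, is familiar from AoI scheduling [6].

## II. System Model and MDP Formulation

There is one source, one transmitter (TX), and $n\ge2$ receivers that form a connected undirected graph $G$. Time $t$ means the beginning of slot $t$. The source version satisfies $N_s(t+1)=N_s(t)+\delta_t$, where the $\delta_t$ are independent Bernoulli variables with mean $\alpha\in(0,1]$. Node $x$ holds version $N_x(t)$ and has VAoI $v_x(t)=N_s(t)-N_x(t)$. All versions start at zero. Unlike [1], we do not truncate the VAoI.

In slot $t$, TX takes one of three kinds of action.

- It idles, at no cost.
- It samples at cost $C_s\ge0$ and obtains version $N_s(t+1)$.
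- It transmits its version to one receiver at cost $C_{\rm tx}\ge0$. This succeeds with probability $p\in(0,1]$, and a success is called a *delivery*.

Idling and sampling slots are *gossip slots*. In a gossip slot, each direction of each edge $\{i,j\}$ is open independently with probability $q_{ij}=q_{ji}\ge p$. Each receiver keeps the freshest among its own version and those sent over open incoming edges, so a version travels at most one hop per slot.

A policy $\pi$ may be randomized and may use the entire past. With $C(t)$ the action cost in slot $t$, its long-term average cost is

$$\rho^\pi=\limsup_{H\to\infty}\frac1H\,\mathbb E^\pi\sum_{t<H}\Big(\sum_i v_i(t)+C(t)\Big),\qquad \rho^\star=\inf_\pi\rho^\pi .$$

A policy is *oldest-first* if it transmits only to receivers of largest VAoI, with any tie-breaking. It is *send-once* if it never transmits while a receiver holds the version of TX. A send-once policy may repeat failed transmissions, but it delivers each version at most once.

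Let $\rho_{\rm OF}$ and $\rho_{\rm SO}$ be the infima of $\rho^\pi$ over these two classes. Our goal is to characterize

$$\Gamma_{\rm OF}(n,p,\alpha)=\sup\frac{\rho_{\rm OF}}{\rho^\star},\qquad \Gamma_{\rm SO}(n,p,\alpha)=\sup\frac{\rho_{\rm SO}}{\rho^\star},$$

where the suprema are over $G$, $(q_{ij})$, $C_s$ and $C_{\rm tx}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write

$$\theta=p/\alpha,\qquad R=n^{2/11},\qquad \Phi=R+\theta\ln(1+n^{2/3}/\theta).$$

The second term of $\Phi$ increases with $\theta$ and lies between $(\ln2)\min\{\theta,n^{2/3}\}$ and $n^{2/3}$.

If $\delta_t=1$, let the *delay* $D_i(t)$ be the number of slots after slot $t$ until receiver $i$ holds version $N_s(t+1)$ or a later one. Then

$$v_i(t')=\sum_{t<t'}\delta_t\,\mathbf 1\{D_i(t)\ge t'-t\}. \tag{1}$$

We call $\sup_t\mathbb E[D_i(t)\mid\delta_t=1]$ the *mean delay* of $i$. Summing (1) over time gives two facts.

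- **(D1)** The average VAoI of a receiver is at most $\alpha$ times its mean delay.
- **(D2)** If $\mathbb E[\sum_i\min\{D_i(t),w\}\mid\delta_t=1]\ge x$ for some $w$ and all $t$, then $\rho^\pi\ge\alpha x$.

Each delay lasts at least until the next delivery, so (D2) gives $\rho^\star\ge\alpha n/p$. Chebyshev's inequality gives a third fact.

- **(D3)** If $\alpha w\ge16$, then $w$ given slots contain at least $\alpha w/2$ source changes with probability at least $3/4$.

## III. Properties of the Optimal Cost and Guarantees for the Two Rules

We begin with the speed of gossip. Let $T(S,i)$ be the number of gossip slots needed for a version held by the set $S$ to reach receiver $i$, and put $d(u,i)=p\,\mathbb ET(\{u\},i)$.

The function $d$ is a metric. Symmetry follows by reversing the order of the slots and the direction of the edges. The triangle inequality follows from the strong Markov property. Neighbors are at distance at most one, and on a tree with $q_{ij}=p$ the metric $d$ is the hop distance.

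**Lemma 1 (Concentration).** *For $T=T(\{u\},i)$ and every $w\ge 0$,*

$$\mathbb P(T\le w)\le e^{2pw-d(u,i)},\qquad \mathbb E\,e^{pT/2}\le e^{d(u,i)}.$$

*Proof.* Let $S_k$ be the informed set after $k$ gossip slots, and let $h(S)=p\,\mathbb ET(S,i)$. Until $i$ is informed, the decrement $X=h(S_k)-h(S_{k+1})$ is nonnegative and has conditional mean $p$.

We claim that $X\le1$. The time $T(S,i)$ is distributed as the length of a shortest directed path from $S$ to $i$, where the edges have independent geometric lengths with means $1/q_{jj'}\le1/p$. Suppose that $S'$ consists of $S$ and some of its neighbors. A shortest path from $S'$ to $i$ is determined by the edges with heads outside $S'$. Its starting point either lies in $S$ or is joined to $S$ by an edge with head in $S'$, whose length is independent of the path. Hence $h(S)\le h(S')+1$, which proves the claim.

By convexity, conditionally on the past,

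$$\mathbb Ee^{X}\le1+(e-1)p\le e^{2p},\qquad \mathbb Ee^{-X}\le 1-(1-e^{-1})p\le e^{-p/2}.$$

Thus $\exp(h(S_0)-h(S_k)-2pk)$ and $\exp(h(S_k)+pk/2)$, stopped at $T$, are supermartingales. Since $h(S_T)=0$, both bounds follow. ∎

A delivery to $u$ *reaches* $i$ if $u=i$, or if a chain of open edges in later gossip slots leads from $u$ to $i$ in time order. Each receiver holds the largest version among the deliveries that have reached it, or version zero if there is none. A policy decides when gossip slots occur, but their edge sets are independent of the past. Therefore, under any policy and given any history,

$$\mathbb P(\text{a delivery to }u\text{ reaches }i\text{ within }w\text{ slots})\le e^{2pw-d(u,i)}. \tag{2}$$

For the rest of this section, fix any policy $\pi$ with finite cost $\rho$, and define

$$b=\frac{p\rho}{\alpha n}\ge1,\qquad r=\big\lceil16(nb)^{1/3}\big\rceil,\qquad \bar C=C_s+\frac{C_{\rm tx}}p .$$

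The next two lemmas show that $\rho$ limits both the action costs and the geometry of $G$.

**Lemma 2 (Action costs).** *For every $K>0$, we have $\bar C\min\{\alpha,p/K\}\le(2+4b/K)\rho$.*

*Proof.* Call a delivery *new* if it raises the largest version held by the receivers. Let $F_H$ be the expected number of new deliveries in the first $H$ slots. Each new delivery needs its own sample, and the expected number of transmissions is at least $F_H/p$. Hence $\limsup \bar CF_H/H\le\rho$.

Let $m(t)=\min_iv_i(t)$ and $j=\lceil2\rho/n\rceil$. We have $m(t+1)=m(t)+\delta_t$ unless slot $t$ contains a new delivery. So each stretch of slots ending at the next new delivery, or at the horizon, has at most $j$ slots with $\delta_t=1$ and $m(t)<j$. Thus

$$\alpha\sum_{t<H}\mathbb P(m(t)<j)\le j(F_H+1).$$

By Markov's inequality, the sum on the left is at least $(1/2-o(1))H$. It follows that $\alpha\bar C\le2j\rho\le(2+4b/\theta)\rho$. Multiplying by $\min\{1,\theta/K\}$ completes the proof. ∎

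**Lemma 3 (Covering).** *For every integer $k\ge1$, there is a set $Y_k$ of at most $\lceil2r/k\rceil$ receivers such that every receiver is within distance $3kr$ of $Y_k$. In particular, all distances are at most $12r^2$.*

*Proof.* Suppose that $x_1,\dots,x_r$ have pairwise distances greater than $r$. Choose connected sets $A_j\ni x_j$ of size $\lceil r/4\rceil$. Each $A_j$ lies within distance $r/4$ of $x_j$, so these sets are disjoint. Moreover, any receiver is at distance more than $r/4$ from all but one of them.

Let $A=\bigcup_jA_j$ and $w=\lfloor r/(16p)\rfloor\ge r/(32p)$. The $w$ slots after a source change contain at most $r/16$ deliveries in expectation. By (2), the expected fraction of $A$ that these deliveries reach within the $w$ slots is at most

$$\frac r{16}\Big(\frac1r+e^{-r/8}\Big)\le\frac1{16}+\frac1{2e}<\frac12 .$$

Now (D2) gives $\rho\ge\alpha w|A|/2\ge\alpha r^3/(256p)$. This says that $r^3\le256nb$, a contradiction.

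Hence a maximal set $X$ with pairwise distances greater than $r$ has fewer than $r$ points, and every receiver is within distance $r$ of $X$. Join two points of $X$ if their distance is at most $3r$. The resulting graph is connected, because $G$ is connected and its edges have length at most one.

A walk around a spanning tree of this graph lists all of $X$ in fewer than $2r$ entries, with consecutive entries at distance at most $3r$. Let $Y_k$ consist of entries $1,k+1,2k+1,\dots$. Every receiver is within $3r(k-1)+r\le3kr$ of $Y_k$. The choice $k=2r$ gives a single center of radius $6r^2$. ∎

These lemmas already control the oldest-first rule.

**Theorem 1 (Oldest-first guarantee).** *For all $n,p,\alpha$, we have $\Gamma_{\rm OF}=O(n^{1/3})$. Moreover, one policy that obeys both rules has cost $O(n^{2/3})\rho^\star$.*

*Proof.* Repeat the following round.

1. Idle until $v_{tx}\ge1$.
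2. Sample, and then transmit to each member of $Y_k$ in turn until it receives the version.
3. Idle for at least $\lceil b/p\rceil$ slots, and until all receivers hold the version.

All receivers hold the same version when a round starts, and no gossip occurs between its transmissions. So the policy is oldest-first. If $|Y_k|=1$, it is also send-once.

By Lemma 1, $\mathbb E\exp(\frac p2\max_iT(Y_k,i))\le ne^{3kr}$. Since $\ln n\le r$, Jensen's inequality gives $\mathbb E\max_iT(Y_k,i)\le8kr/p$. Steps 2 and 3 therefore take $O((|Y_k|+kr+b)/p)$ slots in expectation. The same bound holds for their remaining duration given any history.

A version waits at most for the rest of the current round and for steps 2 and 3 of the next round. So all mean delays are $O((|Y_k|+kr+b)/p)$. Rounds occur at rate at most $\min\{\alpha,p/b\}$, and each has expected action cost at most $|Y_k|\bar C$. By (D1) and Lemma 2, the total cost is

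$$O\big(1+r/k+kr/b\big)\,\rho .$$

Taking $k=\lceil\sqrt b\rceil$ gives $O(n^{1/3})\rho$. Taking $k=2r$ gives $|Y_k|=1$ and cost $O(n^{2/3})\rho$. Finally, choose $\pi$ with $\rho\le2\rho^\star$. ∎

A better send-once policy must spread successive versions over different targets. We obtain a distribution for these targets from the deliveries of $\pi$.

Let $B(i,w)$ be the random set of receivers from which $i$ is reached in $w$ given gossip slots. For $M\ge1$, call a probability distribution $y$ on the receivers *$(M,w)$-good for $i$* if

$$\mathbb P\Big(y(B(i,w))\ge\frac1{4M}\Big)\ge\frac14 .$$

In the next lemma, the start of the window may be chosen at random, independently of the system. We may also condition on an event determined before the window starts.

**Lemma 4 (Decoupling).** *Let $z(u)$ be the expected number of deliveries of $\pi$ to $u$ in a window of $w$ slots. Suppose that, with probability at least $1/2$, one of the deliveries in the window reaches $i$ by its end. If $z\le My$, then $y$ is $(M,w)$-good for $i$.*

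*Proof.* Draw independent edge sets $\mathcal E_1,\mathcal E_2,\dots$ in advance, and use $\mathcal E_k$ in the $k$th gossip slot after the window starts. Let $B_k$ be the set from which $i$ is reached using $\mathcal E_{k+1},\dots,\mathcal E_w$ in order. Then $B_0\supseteq B_1\supseteq\cdots$, and $B_0$ is distributed as $B(i,w)$.

Let $Z_k(u)$ count the deliveries to $u$ in the window that are preceded by exactly $k$ of its gossip slots. Put $z_k=\mathbb EZ_k$, so that $z=\sum_kz_k$. The vector $Z_k$ is determined before $\mathcal E_{k+1}$ is used, so it is independent of $B_k$.

If $i$ is reached, then $Z_k(B_k)\ge1$ for some $k$. A union bound and independence give

$$\frac12\le\mathbb P\big(z(B_0)>\tfrac14\big)+\mathbb E\sum_kz_k(B_k)\,\mathbf 1\{z(B_k)\le\tfrac14\}.$$

If $k^*$ is the first index with $z(B_{k^*})\le1/4$, the sum is at most $\sum_kz_k(B_{k^*})\le1/4$. If there is no such index, the sum is zero. Hence $\mathbb P(z(B_0)>1/4)\ge1/4$, and the claim follows from $z\le My$. ∎

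For $K\ge\max\{1,\theta\}$, let $\sigma(y,K)$ be the send-once policy that repeats the following cycle. It idles for $W=\lceil K/p\rceil$ slots, and then continues to idle until $v_{tx}\ge1$. It then samples, draws a target from $y$, and transmits to that target until delivery.

**Lemma 5 (Random targets).** *The average action cost of $\sigma(y,K)$ is at most $(2+4b/K)\rho$. If $y$ is $(M,w)$-good for $i$, then the mean delay of $i$ is $O(MK/p+w)$.*

*Proof.* Cycles occur at rate at most $\min\{\alpha,p/K\}$ and have expected action cost $\bar C$. The first claim now follows from Lemma 2.

Given any history, the remainder of a cycle has expected length at most $W+1/\alpha+1+1/p\le4W$. After a source change, let the current cycle finish, and group the later cycles into trials. A trial consists of $\lceil4M\rceil$ cycles followed by $\lceil w/W\rceil$ more.

The second part of a trial contains at least $w$ gossip slots. Form $B(i,w)$ from the first $w$ of them. This set is independent of the targets in the first part, so it contains one of them with probability at least $(1-e^{-1})/4$. In that event, $i$ obtains the version or a later one. Each trial has conditional expected length $O(MW+w)$, and the expected number of trials is $O(1)$. ∎

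**Theorem 2 (Send-once guarantee).** *For all $n,p,\alpha$, we have $\Gamma_{\rm SO}=O(\Phi)$.*

*Proof.* Theorem 1 covers $\theta\ge n^{2/3}$, so assume that $\theta<n^{2/3}$. If $\sigma(y,K)$ has mean delays $\lambda_i$, then (D1) and Lemma 5 give

$$\frac{\rho^{\sigma(y,K)}}{\rho}\le\frac p{nb}\sum_i\lambda_i+2+\frac{4b}K. \tag{3}$$

We choose $y$ and $K$ according to the size of $b$.

*Case 1: $b\ge R\max\{R,\theta\}$.* Let $K=b/R$ and $k=\lceil\sqrt K\rceil$, and let $y$ be uniform on $Y_k$. By Markov's inequality, $y$ is $(|Y_k|,\lceil6kr/p\rceil)$-good for every receiver. Thus $\lambda_i=O((K+r\sqrt K)/p)$, and (3) is

$$O\big(R+n^{1/3}b^{-1/6}R^{-1/2}\big)=O\big(R+n^{1/3}R^{-5/6}\big)=O(R).$$

Here we used $b\ge R^2$ and $n^{1/3}=R^{11/6}$.

*Case 2: $\theta\le b<R\max\{R,\theta\}$.* Let $K=\max\{R,\theta\}$. For a large horizon $H$, put

$$\bar v_i=\frac1H\sum_{t<2H}\mathbb E^\pi v_i(t),\qquad w_i=\lceil8(\bar v_i+2)/\alpha\rceil .$$

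Choose $H$ so large that $\sum_i\bar v_i\le3\rho$ and $H\ge w_i$ for all $i$. Let $x(u)$ be the expected number of deliveries of $\pi$ to $u$ in the first $2H$ slots, divided by $2pH$. The total mass of $x$ is at most one, so there is a distribution $y\ge x$.

Start a window of $w_i$ slots at a uniformly random time in $\{0,\dots,H-1\}$. At its end, $v_i\le4\bar v_i$ with probability at least $3/4$. By (D3), the window contains more than $4\bar v_i$ source changes with probability at least $3/4$. When both events occur, $i$ holds a version generated in the window, so a delivery in the window has reached it.

Each slot lies in the window with probability at most $w_i/H$, which gives $z\le2pw_iy$. Lemmas 4 and 5, with $M=1+2pw_i$, yield $\lambda_i=O(K/p+Kw_i)$. Since $\theta\le b$,

$$\sum_iw_i=O\big((\rho+n)/\alpha\big)=O(nb/p).$$

Thus (3) is $O(K+b/K)=O(R+\theta)=O(\Phi)$.

*Case 3: $b<\theta$.* Let $K=\theta$, and define

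$$\Lambda=\lceil\log_2(1+n^{2/3}/\theta)\rceil,\qquad w_j=\lceil2^jb/p\rceil\quad(1\le j\le\Lambda).$$

Let $\tau$ be uniform on $\{0,\dots,H-1\}$, and condition on $\delta_\tau=1$. Put $\bar D_i=\mathbb E^\pi\min\{D_i(\tau),H\}$. By (1), we can choose $H>w_\Lambda$ so that $\sum_i\bar D_i\le3\rho/\alpha=3nb/p$.

Let $z^{(j)}(u)$ be the expected number of deliveries to $u$ in the $w_j$ slots after slot $\tau$. The total mass of $z^{(j)}$ is at most $pw_j$, so there is a distribution

$$y\ge\frac1\Lambda\sum_{j=1}^{\Lambda}\frac{z^{(j)}}{pw_j}.$$

If $2\bar D_i\le w_\Lambda$, take the least $j$ with $w_j\ge2\bar D_i$. Then $w_j=O(\bar D_i+b/p)$ and $\mathbb P(D_i(\tau)\le w_j)\ge1/2$. Lemmas 4 and 5, with $M=\Lambda pw_j$, give $\lambda_i=O(\theta\Lambda w_j)$. Together, these receivers contribute $O(\theta\Lambda)$ to (3).

At most $6n2^{-\Lambda}\le6\theta n^{1/3}$ receivers remain. For such a receiver $i$, take $w=\lceil48r^2/p\rceil$. By Lemma 3, each receiver belongs to $B(i,w)$ with probability at least $3/4$. So $\mathbb E\,y(B(i,w))\ge3/4$, and $y$ is $(1,w)$-good for $i$. Hence $\lambda_i=O((\theta+r^2)/p)$, and these receivers contribute

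$$O\big(\theta n^{-2/3}(\theta+r^2)/b\big)=O(\theta).$$

Since $b<K$, the bound (3) is $O(\theta\Lambda)=O(\Phi)$.

In each case $\rho_{\rm SO}=O(\Phi)\rho$. Taking the infimum over $\pi$ proves the theorem. ∎

## IV. Worst-Case Networks and Lower Bounds

All our examples are caterpillar trees with $q_{ij}=p$ and $C_{\rm tx}=0$. The *spine* is a path of $\ell=JL$ receivers. Its $jL$th vertex is *hub* $j$, and $n_j$ further receivers, called *leaves*, are attached to this hub. Thus $\sum_{j=1}^Jn_j=n-\ell$.

Assign each receiver to a nearest hub. A leaf is at distance at least $L/2$ from every receiver assigned to another hub. By (2), for $w\le L/(8p)$,

$$\mathbb P(\text{a delivery to such a receiver reaches the leaf within }w\text{ slots})\le e^{-L/4}. \tag{4}$$

We first show what an unrestricted policy achieves.

**Lemma 6 (Reusing samples).** *On the caterpillar, the following bounds hold.*

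*(a) For every $C_s$, $\ \rho^\star=O\big(\frac\alpha p(nJ+\ell^{3/2})+pC_s/J\big)$.*

*(b) If $C_s=0$ and $J\le\theta/60$, then $\rho^\star=O\big(\frac\alpha p(\sum_jjn_j+\ell^{3/2})\big)$.*

*Proof.* Mark at most $\lceil\sqrt\ell\rceil$ spine vertices so that every spine vertex is within $\lceil\sqrt\ell\rceil$ hops of a mark. Use frames of three slots. In the first slot, TX samples or idles. In the second, it transmits to a hub. In the third, it transmits to a uniformly random mark. Once TX holds a version, each spine vertex obtains it or a later one in $O(\sqrt\ell/p)$ expected slots. A leaf follows its hub in $O(1/p)$ expected slots.

For (a), sample once every $\lceil J/p\rceil$ frames and choose the hub uniformly. The wait for a sample and the wait for a delivery to a given hub are both $O(J/p)$ in expectation. Now apply (D1).

For (b), sample in every frame. Transmit to the hub of least index that lacks the version of TX, or to any hub if none lacks it. Consider a block of $\lceil4j/p\rceil$ frames. It contains no source change with probability at least $1-15j/\theta\ge3/4$. Its hub transmissions have at least $j$ successes with probability at least $3/4$. If both events occur, hub $j$ is current at the end of the block. Its mean delay is therefore $O(j/p)$, and (D1) applies. ∎

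**Lemma 7 (Sharing deliveries).** *For every send-once policy $\pi$ on the caterpillar, there is an $f\in[0,\alpha]$ such that*

$$\rho^\pi\ge fC_s\qquad\text{and}\qquad\rho^\pi\ge\frac{\alpha\big(\sum_j\sqrt{n_j}\big)^2}{32\,(f+2pJ/L)}-3n .$$

*Proof.* Pass to a sequence of horizons along which, for each $j$, the expected number of deliveries per slot to the receivers assigned to hub $j$ converges to some $f_j$. Let $f=\sum_jf_j$. Each delivery needs its own version and its own sample, so $f\le\alpha$ and $\rho^\pi\ge fC_s$.

Fix a leaf of hub $j$, and let $w=\lfloor1/(4f_j+8p/L)\rfloor$. Consider the probability that a delivery in slots $t-w,\dots,t-1$ reaches the leaf by time $t$. By (4), its average over $t$ is asymptotically at most

$$wf_j+pwe^{-L/4}\le\frac14+\frac L8e^{-L/4}<\frac12 .$$

If no such delivery reaches the leaf, its VAoI is at least the number of source changes in those slots. When $\alpha w\ge16$, (D3) shows that its average VAoI is at least $\alpha w/8$. So in all cases its average VAoI is at least

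$$\frac{\alpha w}8-2\ge\frac\alpha{32(f_j+2p/L)}-3 .$$

Summing over the leaves and applying the Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 3 (Send-once lower bound).** *For all $n,p,\alpha$, we have $\Gamma_{\rm SO}=\Omega(\Phi)$. Consequently, $\Gamma_{\rm SO}=\Theta(\Phi)$.*

*Proof.* Since $\Gamma_{\rm SO}\ge1$ and $\Phi\le2n^{2/3}$, we may assume that $n$ exceeds an absolute constant. Let $\varepsilon>0$ be a small absolute constant. We use three networks.

*Network A, for $\theta\le R$.* Take

$$J=\lfloor R^2\rfloor,\qquad L=\lfloor R^3\rfloor,\qquad C_s=\alpha nJ^2/p^2,$$

and divide the leaves as evenly as possible. Then $\ell\le n^{10/11}$, $\ell^{3/2}\le nR^2$ and $n_j\ge n/(4J)$. Lemma 6(a) gives $\rho^\star=O(\alpha nR^2/p)$.

Apply Lemma 7 to a send-once policy. If $f\ge p/R$, its cost is at least $fC_s=\Omega(\alpha nR^3/p)$. Otherwise $f+2pJ/L=O(p/R)$, and its cost is at least $\Omega(\alpha nR^3/p)-3n$. The subtracted term is negligible because $\alpha R^3/p\ge R^2$. The ratio is therefore $\Omega(R)$.

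*Network B, for $n^{1/6}\le\theta\le\varepsilon n^{2/3}$.* Take

$$J=\big\lfloor(n^{2/3}/\theta)^{1/4}\big\rfloor,\qquad L=\lceil\theta J\rceil,\qquad C_s=0.$$

Set $n_j=\lfloor n/(4j^2)\rfloor$ for $j\ge2$, and give the remaining leaves to hub 1. Then $J\le n^{1/8}\le\theta/60$, $\ell\le2n^{2/3}$, and $n_j\ge n/(8j^2)$ for all $j$. Lemma 6(b) gives $\rho^\star=O(n\ln J/\theta)$.

In Lemma 7, we have $f+2pJ/L\le3\alpha$ and $\sum_j\sqrt{n_j}\ge\sqrt{n/8}\,\ln J$. Every send-once policy therefore costs at least $n(\ln J)^2/768-3n$. For small enough $\varepsilon$, this is $\Omega(n(\ln J)^2)$. The ratio is

$$\Omega(\theta\ln J)=\Omega\big(\theta\ln(1+n^{2/3}/\theta)\big).$$

*Network C, for $\theta>\varepsilon n^{2/3}$.* Take $J=2$, $L=\lfloor\varepsilon n^{2/3}\rfloor$ and $C_s=0$, and divide the leaves as evenly as possible. Lemma 6(a) gives $\rho^\star=O(\alpha n/p)$.

Let $w=\lfloor L/(8p)\rfloor$. In the $w$ slots after a version is generated, a send-once policy makes at most $1+\alpha w\le9/8$ expected deliveries of that version or later ones. By (4), each reaches an expected fraction at most $1/2+o(1)$ of the leaves within those slots. So, in expectation, at least a third of the leaves have delay greater than $w$. By (D2), the cost is $\Omega(\alpha nL/p)$, and the ratio is $\Omega(n^{2/3})$.

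It remains to combine the three bounds. If $\theta<n^{1/6}$, then $\Phi=O(R)$ and Network A suffices. If $\theta\ge n^{1/6}$, Network B or C matches the second term of $\Phi$. The first term is matched by Network A when $\theta\le R$. When $\theta>R$, it is at most a constant multiple of the second term. ∎

Each network exposes a different weakness of the rule. In Network A, serving all hubs requires too many samples. In Network B, the source produces too few versions to share among hubs of unequal importance. In Network C, each version must travel the distance between the two hubs by gossip.

Oldest-first fails for another reason. A long spine always contains a stale receiver, and this prevents TX from transmitting near a hub that is only moderately stale.

**Theorem 4 (Oldest-first lower bound).** *We have $\Gamma_{\rm OF}(n,1,1)=\Omega(n^{1/3}/\sqrt{\ln n})$.*

*Proof.* Let $n$ be large, and take $J=1$, $\ell=\lfloor n^{2/3}\rfloor$ and $C_s=0$. Lemma 6(a) gives $\rho^\star=O(n)$. Fix any sample path of an oldest-first policy, and let $w=\lfloor\sqrt\ell/6\rfloor$. Here $N_s(t)=t$, and a delivery in slot $t$ carries a version at most $t$.

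A delivery in slot $t-k$ reaches at most $2k-1$ spine vertices by time $t$. So for $t\ge5w$, fewer than $25w^2<\ell$ spine vertices hold a version greater than $t-5w$. It follows that

$$\text{in slot }t\ge5w,\text{ TX can address only receivers with version at most }t-5w. \tag{5}$$

Let $t_0=5w$, and let $t_{k+1}$ be the first time at which the version of the hub exceeds $t_k$. Put $\Delta_k=t_{k+1}-t_k\ge2$, which may be infinite. Let $g_k$ be the number of gossip slots in $[t_k,t_{k+1})$.

Suppose that $\Delta_{k-3},\dots,\Delta_k$ are all at most $w$. At time $t_{k-2}$, the hub holds a version greater than $t_{k-3}$. By time $t_k$, so does every receiver within $g_{k-2}+g_{k-1}$ hops of it. Since $t_{k+1}\le t_{k-3}+4w$, (5) forbids transmissions to these receivers during $[t_k,t_{k+1})$. Yet some delivery in this interval reaches the hub by time $t_{k+1}$. Therefore

$$g_k>g_{k-1}+g_{k-2}.$$

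This growth is exponential, while $g_k\le\Delta_k\le w$. Hence there is an integer $M=O(\ln w)$, with $M\ge4$, such that any $M$ consecutive intervals include one with $\Delta_k>w$.

We now bound the VAoI of the leaves. At most $w$ leaves have had a delivery in the last $w$ slots. Every other leaf has a version no newer than that of the hub, or one delivered at least $w$ slots ago. So the total VAoI at a time $t\in[t_k,t_{k+1})$ is at least $\frac n2\min\{t-t_k,w\}$. Summing over $t$, the $k$th interval costs at least $\frac n8\Delta_k\min\{\Delta_k,w\}$.

Let $\gamma=w/\sqrt M\le w/2$. Then

$$\Delta\min\{\Delta,w\}\ge\begin{cases}\gamma\Delta-\gamma^2/4,&\Delta\le w,\\[2pt] \gamma\Delta+w^2/2,&\Delta>w.\end{cases}$$

Since $M\gamma^2/4=w^2/4$, each block of $M$ consecutive intervals costs at least $n\gamma/8$ per slot. The same inequalities apply to the last, incomplete block before a horizon $H$, with a loss that depends only on $n$. Thus, on every sample path, the first $H$ slots cost at least $n\gamma H/8$ minus a quantity that depends only on $n$. This gives $\rho_{\rm OF}\ge n\gamma/8=\Omega(n^{4/3}/\sqrt{\ln n})$. ∎

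The choice $C_{\rm tx}=0$ is only a convenience. A transmission cost $0<C_{\rm tx}\le\alpha n/p$ at most doubles $\rho^\star$ and cannot lower the cost of any policy. Both lower bounds therefore also hold with the strictly positive transmission cost that [1] assumes for send-once.

## V. Conclusion

We bounded the cost of applying two rules from the two-receiver problem of [1] to connected networks with equal direct links and reciprocal gossip links that are at least as reliable. The worst-case loss of send-once is $\Theta(n^{2/11}+\theta\ln(1+n^{2/3}/\theta))$ for all $n$, $p$ and $\alpha$. The worst-case loss of oldest-first, over all parameters, lies between $\Omega(n^{1/3}/\sqrt{\ln n})$ and $O(n^{1/3})$, and we have not closed this gap. The upper bounds establish the existence of good restricted policies. Efficient ways to compute them, and the corresponding bounds for unequal direct links or non-reciprocal gossip, remain to be found.

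## References

[1] I. Hasan and A. Arafa, "Semantic freshness optimal sampling and transmission for gossiping receivers," arXiv:2608.31140, 2026.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, pp. 1183–1210, 2021.

[3] R. D. Yates, "The age of gossip in networks," in *Proc. IEEE ISIT*, 2021.

[4] I. Hasan and A. Arafa, "Transmit or idle: Efficient AoI optimal transmission policy for gossiping receivers," arXiv:2602.12264, 2026.

[5] I. Hasan and A. Arafa, "Optimal sampling and transmission policy for information freshness in gossip networks," arXiv:2611.10952, 2026.

[6] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

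[7] S. Li and L. Duan, "Age of information diffusion on social networks," arXiv:2308.13303, 2023.

[8] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710, 2024.

[9] D. J. Aldous, "Weak concentration for first passage percolation times on graphs and general increasing set-valued processes," arXiv:1604.06418, 2016.

[10] A. Bonato, J. Janssen, and E. Roshanbin, "How to burn a graph," arXiv:1507.06524, 2015.

[11] A. Bonato and S. Kamali, "Approximation algorithms for graph burning," arXiv:1811.04449, 2018.
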